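# One Strong Chord Attains a Fixed Fraction of the Interlacing Ceiling on Every Weighted Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

The algebraic connectivity $\lambda_1$ of a ring network sets its rate of consensus. By interlacing, one added chord can raise it by at most $\gamma=\lambda_2-\lambda_1$. Deng, Chang and Yang showed that this ceiling is nearly reached on long cycles with bounded conductances and small resistance discrepancy. We ask how much of it can be reached when the conductances are arbitrary. On every positively weighted cycle with $n\ge4$ vertices and $\gamma>0$, we show that a chord of conductance $w$, chosen from two weighted medians of the Fiedler vector, gains at least $(4/\gamma+n/w)^{-1}$. This is at least $\gamma/12$ when the chord is as strong as the strongest cycle edge, and it tends to $\gamma/4$ as $w\to\infty$. The constant $1/4$ is sharp for this rule, and no rule can guarantee more than $1/3$ over all $n\ge4$. No positive constant survives if arbitrarily many leaves may be attached to one vertex of the cycle. Resistance-balanced screening and the Fiedler endpoint rule can obtain only an $O(1/n)$ fraction of the optimal gain. Finally, given $\lambda_1$ and $\lambda_2$ and a chord as strong as the strongest edge, a $(1-\varepsilon)$-optimal chord can be found with $O(n\log^2n\,\log(2/\varepsilon))$ exact arithmetic operations.

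**Keywords:** consensus networks; weighted cycles; algebraic connectivity; eigenvalue interlacing; Fiedler vector; edge augmentation.

## 1. Introduction

Agents that patrol a perimeter or relay data along a closed route often communicate over a cycle. Under linear consensus, their disagreement decays at a rate given by the algebraic connectivity $\lambda_1$ of that cycle [11]. The smallest structural improvement is one extra link, a chord. It changes the Laplacian by a matrix of rank one, so its gain is at most the *interlacing ceiling* $\gamma=\lambda_2-\lambda_1$.

Deng, Chang and Yang [4] proved that a chord splitting the total resistance almost evenly comes close to this ceiling. Their theorem requires a long cycle, conductances in a fixed interval, and resistance spread almost uniformly around the ring. Its ratio form [4, Corollary 4.9] is stated under the hypothesis that the best gain is at least $c_0\gamma$. For strongly heterogeneous links, their evidence is numerical. This suggests a question: does that hypothesis hold on *every* weighted cycle, with an absolute constant?

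Earlier results do not decide it.

- Bounds on the effect of one edge go back to Maas [9] and Ghosh and Boyd [8]. The lower bound in [8] is proportional to the squared jump of the unit Fiedler vector across the new edge. It gives only $O(\gamma/n)$ when that vector is spread out.
- Pérez and Shen [12] approach the interlacing bound with any fixed number of at least two chords, on the unweighted cycle.
- Yalamanchili and Bhaskara [14] approximate the best value of $\lambda_1$ attainable with $k$ new edges within a constant factor, using $O(k)$ edges in an unweighted graph. Such a guarantee does not control the gain when $\lambda_2/\lambda_1$ is close to one.
- For beams, it is classical to reach the next frequency by placing supports at the nodes of the next mode [1]. See also [3] for point identifications in metric graphs. On a discrete cycle, a node may lie deep inside an edge of very large resistance, where no chord can end.

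The paper has three parts.

- *Problem.* We ask for the worst-case fraction of the ceiling that one chord attains, over all sizes and all positive conductances.
- *Theory.* We place the chord by balancing weights derived from the Fiedler vector. After the chord is short-circuited, a slowest mode has constant sign on one of the two arcs. Cutting it into three pieces gives a comparison in which no conductance appears.
- *Algorithm.* The rule takes linear time once the Fiedler vector is known. Its guarantee also starts a fast search for a nearly optimal chord.

Our contributions are as follows.

1. For $n\ge4$, $\gamma>0$ and every chord conductance $w>0$, an explicit chord gains at least $(4/\gamma+n/w)^{-1}$. Hence $c_0=1/12$ is always valid when $w$ is at least the largest cycle conductance, the budget used in the experiments of [4].
2. For $w=\infty$, the worst-case fraction of our rule is exactly $1/4$. That of the best chord lies in $[1/4,1/3]$; we do not determine it exactly. The selection rules tested in [4] have no constant guarantee, and none is possible on general unicyclic graphs.
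3. Given $\lambda_1$ and $\lambda_2$, a nearly optimal strong chord can be found in near-linear time in exact arithmetic, for arbitrary conductances.

Splitting at a median is a familiar way to compare Dirichlet eigenvalues with spectral gaps on paths and trees [2, 10]. We borrow that idea, together with a standard identity from nodal domain theory [6]. The added difficulty is that a chord only forces two values to agree. It does not force them to vanish.

**Organization.** Section 2 states the problem. Section 3 gives the rule and its guarantee, Section 4 the examples that limit such guarantees, and Section 5 the search algorithm. Section 6 concludes. Auxiliary lemmas are in Appendix A and the main proofs in Appendix B.

## 2. Preliminaries and Problem Statement

### 2.1 Weighted cycles and the interlacing ceiling

The cycle has vertices $0,\dots,n-1$, read modulo $n$, where $n\ge4$. The edge $\{i,i+1\}$ has conductance $c_i>0$, and $c_{\max}=\max_ic_i$. The Laplacian is

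$$(Lf)_i=c_{i-1}(f_i-f_{i-1})+c_i(f_i-f_{i+1}),$$

with eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. An *arc* is a set of consecutive vertices. We write $f=f^+-f^-$ for the positive and negative parts of a vector, and $f\mathbf 1_S$ for its restriction to $S$, extended by zero.

A chord $\{p,q\}$ is *admissible* if its endpoints are distinct and nonadjacent. With $b=e_p-e_q$, its gain is

$$\Delta_{p,q}(w)=\lambda_1(L+wbb^\top)-\lambda_1(L).$$

Let $\Delta^\star(w)$ be the largest gain of an admissible chord. Gains are nondecreasing in $w$, and interlacing gives $0\le\Delta^\star(w)\le\gamma$.

We assume $\gamma>0$, since otherwise every gain is zero. The unit Fiedler vector $u$ is then unique up to sign. With $M=L-\lambda_1I$, the spectral theorem gives

$$g^\top Mg\ge\gamma\bigl(\|g\|^2-\langle g,u\rangle^2\bigr)\qquad(g\perp\mathbf 1).\tag{2.1}$$

The limit $w\to\infty$ short-circuits the endpoints [4, Theorem 4.3]:

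$$\Delta_{p,q}(\infty)=\min\{f^\top Mf:\ f\perp\mathbf 1,\ \|f\|=1,\ f_p=f_q\}.\tag{2.2}$$

### 2.2 Problem statement

Since $\Delta^\star(w)\le2w$, a comparison with $\gamma$ needs some lower bound on $w$.

**Problem 2.1 (Universal fraction of the ceiling).** Is there an absolute constant $c_0>0$ such that $\Delta^\star(w)\ge c_0\gamma$ on every weighted cycle whenever $w\ge c_{\max}$? If so, which chord achieves this?

## 3. Algebraic Connectivity

### 3.1 The median chord

Put

$$P=\{i:u_i>0\},\qquad N=\{i:u_i<0\},\qquad m(S)=\sum_{i\in S}u_i^2,\qquad \eta=m(N).$$

Choose the sign of $u$ so that $\eta\le1/2$.

A vertex of an arc divides the rest of that arc into two *sides*, possibly empty. It is a *median* of a weight on the arc if each side carries at most half of the total. Each side together with the median then carries at least half. One scan of the arc finds a median.

**Lemma 3.1 (Shape of the Fiedler vector).** The sets $P$ and $N$ are arcs, and $u$ has no two consecutive zeros. For each vertex $j$ of either arc, $|u_i|\le|u_j|$ throughout one of the two sides of $j$ in that arc.

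**Definition 3.2 (Median chord).**

1. Let $p$ be a median of $m$ on $P$.
2. Let $q_0$ be a median on $N$ of the weight
$$\omega(S)=\sum_{i\in S}|u_i|\,(u_p+|u_i|).$$
3. If $q_0$ is not adjacent to $p$, set $q=q_0$. Otherwise let $q$ be the other neighbor of $q_0$.

Any pair $\{p,q\}$ obtained in this way is a *median chord*.

**Lemma 3.3 (Properties of the median chord).** A median chord is admissible and has $q\in N$. Moreover,

$$\omega(N)\ge\frac{1+\eta}{2},\qquad (u_p-u_q)^2\ge\frac1n.$$

### 3.2 A three-piece comparison theorem

Two *closed arcs* join $p$ to $q$, each containing both endpoints. A short-circuited mode can be controlled on one of them.

**Lemma 3.4 (One-arc principle).** For every admissible chord, there are a minimizer $f$ of (2.2) and a closed arc $A$ joining $p$ to $q$ such that

$$f_i\ge f_p=f_q\ge0\qquad(i\in A).$$

**Theorem 3.5 (Three-piece comparison).** Let $p$ be a median of $m$ on $P$, let $q\in N$ be nonadjacent to $p$, and let $A$ be an arc given by Lemma 3.4. If $\omega(A\cap N)\ge(1+\eta)/4$, then $\Delta_{p,q}(\infty)\ge\gamma/4$.

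We do not know in advance which arc Lemma 3.4 supplies. Bisecting $\omega$ makes the hypothesis true for both.

### 3.3 The universal bound

**Theorem 3.6 (Gain of the median chord).** On every positively weighted cycle with $n\ge4$ and $\gamma>0$, every median chord satisfies

$$\Delta_{p,q}(\infty)\ge\frac\gamma4,\qquad\text{and}\qquad\Delta_{p,q}(w)\ge\Bigl(\frac4\gamma+\frac nw\Bigr)^{-1}\quad\text{for all }w>0.$$

**Corollary 3.7 (Ratio form).** Under the same assumptions,

$$\frac{\Delta_{p,q}(w)}{\Delta^\star(w)}\ \ge\ \frac{\Delta_{p,q}(w)}{\gamma}\ \ge\ \Bigl(4+\frac{4\pi^2c_{\max}}{nw}\Bigr)^{-1}.$$

If $w\ge c_{\max}$, then also $\Delta_{p,q}(w)\ge\gamma/12$.

This answers Problem 2.1. Even $w=c_{\max}/n$ suffices for a constant fraction. When the discrepancy tends to zero and the conductances stay bounded, the ratio in [4] tends to one and is therefore better. Corollary 3.7 needs neither assumption.

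## 4. Limits of the Guarantee

The upper bounds in this section hold for every $w\in(0,\infty]$, and all the examples have $\gamma>0$.

**Proposition 4.1 (The constant).** Let $\varepsilon>0$.

1. For every $n\ge4$, some weighted $n$-cycle has $\Delta^\star(w)\le\bigl(\frac{n-2}{2(n-1)}+\varepsilon\bigr)\gamma$.
2. On some weighted cycle, every median chord gains at most $(\frac14+\varepsilon)\gamma$.

Taking $n=4$ in the first part and using Theorem 3.6 gives

$$\frac14\le\inf\frac{\Delta^\star(\infty)}{\gamma}\le\frac13,\tag{4.1}$$

where the infimum is over all weighted cycles with $n\ge4$ and $\gamma>0$.

Three informed selection rules are compared in [4].

- The Fiedler endpoint rule maximizes $|u_p-u_q|$ over admissible chords.
- RBAPS pairs each vertex with the first vertex that lies at least half the total resistance ahead of it, and with that vertex's two neighbors. It then selects among these candidates.
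- AW-RBAPS adds candidates whose two arc resistances differ by at most a fixed fraction of the total, called the tolerance.

**Proposition 4.2 (Earlier rules).** Fix a tolerance below one. For every integer $r\ge2$, there is a weighted cycle on $2r+4$ vertices on which the Fiedler endpoint chord and all RBAPS and AW-RBAPS candidates gain at most $7\gamma/r$.

For $w\ge c_{\max}$, these rules thus obtain an $O(1/n)$ fraction of the optimal gain on this family.

**Proposition 4.3 (Pendant vertices).** For every integer $r\ge2$, there is a weighted cycle on $2r^2+1$ vertices, with $r$ leaves attached to one vertex, on which every added edge gains at most $8\gamma/r$.

Theorem 3.6 therefore has no analogue for all planar graphs, or for all graphs of treewidth two.

## 5. Computing a Nearly Optimal Chord

The resolvent of a cycle is given above the diagonal by a formula of rank two. This allows all chords to be tested against a target gain without listing them. Theorem 3.6 supplies a target that is always met.

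**Theorem 5.1 (Near-linear search).** Suppose we are given a weighted cycle with $n\ge4$, its eigenvalues $\lambda_1<\lambda_2$, a finite $w>0$, and $\varepsilon\in(0,1)$. An admissible chord of gain at least $(1-\varepsilon)\Delta^\star(w)$ can be found with

$$O\Bigl(n\log^2n\,\log\frac{4+n\gamma/w}{\varepsilon}\Bigr)$$

exact arithmetic operations and comparisons. If $w\ge c_{\max}$, then $4+n\gamma/w\le12$.

## 6. Conclusion

On a weighted cycle, the interlacing ceiling determines the best gain from one strong chord up to an absolute constant, however uneven the conductances are. Two weighted medians of the Fiedler vector locate a chord that achieves this. Resistance balance and the extreme Fiedler entries need not do so.

The exact infimum in (4.1) remains open. Our results concern the convergence rate only, and give no guarantee for the coherence objective also studied in [4].

## Appendix A. Auxiliary results

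**Lemma A.1 (Cutting a vector; cf. [6]).** Let $H=L-tI$ with $t\in\mathbb R$. Suppose that $h_i=h_{i+1}$ whenever $k_ik_{i+1}>0$. Then the entrywise product $hk$ satisfies

$$(hk)^\top H(hk)\le\sum_ih_i^2k_i(Hk)_i.$$

*Proof.* The left side minus the right side equals $\sum_ic_ik_ik_{i+1}(h_i-h_{i+1})^2$. Every term is nonpositive. ∎

**Lemma A.2 (Sign test).** Let $f\perp\mathbf 1$ be a unit vector with $\langle f,u\rangle\ge0$. If $\langle f,\nu\rangle\le0<\langle u,\nu\rangle$, then

$$f^\top Mf\ge\gamma\,\frac{\langle u,\nu\rangle^2}{\|\nu\|^2}.$$

In particular, $f^\top Mf\ge\gamma\,m(S)$ if $f_iu_i\le0$ on $S$.

*Proof.* With $t=\langle u,\nu\rangle/\|\nu\|^2>0$, we have $0\le\langle f,u\rangle\le\langle f,u-t\nu\rangle\le\|u-t\nu\|$. Square this and use (2.1). For the last claim, take $\nu=u\mathbf 1_S$. ∎

**Lemma A.3 (Half of the positive arc).** Let $S\subseteq P$ have $m(S)\le m(P)/2$ and no neighbor in $N$. Then every $g$ supported on $S$ satisfies $g^\top Mg\ge\frac\gamma2\|g\|^2$.

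*Proof.* Since $Mu=0$, we have $Mu^+=Mu^-$. The support condition gives $g^\top Mu^-=0$, and hence $g^\top Mu^+=0$.

Choose $s,t$ so that $h=g+su^++tu^-$ is orthogonal to both $\mathbf 1$ and $u$. This linear system has determinant $-\mathbf 1^\top u^+\ne0$. By (2.1),

$$\gamma\|h\|^2\le h^\top Mh=g^\top Mg+(s+t)^2(u^+)^\top Mu^-\le g^\top Mg,$$

where the last step uses that $M$ has nonpositive off-diagonal entries. Finally,

$$\|h\|^2\ge\|g+su^+\|^2\ge\|g\|^2-\frac{\langle g,u^+\rangle^2}{m(P)}\ge\frac12\|g\|^2.\qquad∎$$

**Lemma A.4 (Stiff blocks).** Partition the vertices of a graph into blocks, each a single vertex or a path whose edges have conductance $K$. Suppose the other conductances converge as $K\to\infty$. Let $\bar L$ be the limiting Laplacian of those other edges, compressed to the space $\mathcal V$ of vectors constant on each block.

Assume that $0<\bar\lambda_1<\bar\lambda_2$. Let $\bar u$ be a unit eigenvector for $\bar\lambda_1$, and let $\Pi$ project onto the eigenspace of $\bar\lambda_2$. Then $\lambda_1\to\bar\lambda_1$, $\lambda_2\to\bar\lambda_2$, and $u\to\bar u$ up to sign. For each pair $p,q$, with $\beta=\langle\bar u,b\rangle$,

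$$\limsup_{K\to\infty}\frac{\Delta_{p,q}(\infty)}{\gamma}\le\frac{\beta^2}{\beta^2+\|\Pi b\|^2},\tag{A.1}$$

where the right side is read as zero if $\beta=0$.

*Proof.* Min–max on $\mathcal V$ gives $\limsup\lambda_j\le\bar\lambda_j$ for $j\le2$. Unit vectors of bounded energy approach $\mathcal V$. Subsequential limits of the first three eigenvectors are therefore orthonormal eigenvectors of $\bar L$, and the convergence claims follow.

For (A.1), test (2.2) with the normalization of $\|\Pi b\|^2\bar u-\beta\,\Pi b$. If $\beta=0$, use $\bar u$ instead. If $\beta\ne0$ and $\Pi b=0$, the bound is interlacing. ∎

## Appendix B. Proofs of main-text statements

### B.1 Proof of Lemma 3.1

Two consecutive zeros would force $u=0$ through the eigenvalue equation. The same equation then shows that the neighbors of a zero have strictly opposite signs.

Fiedler's theorem [7] states that $\{u\ge0\}$ and $\{u\le0\}$ induce connected subgraphs of any connected weighted graph. Here these sets are arcs, and zeros can occur only at their ends. Thus $P$ and $N$ are arcs.

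The current $J_i=c_i(u_{i+1}-u_i)$ satisfies $J_i-J_{i-1}=-\lambda_1u_i$, so it decreases along $P$. Let $j\in P$. If $J_j\le0$, then $u$ is nonincreasing on $P$ from $j$ onward. Otherwise $u$ is increasing on $P$ up to $j$. For $N$, apply the same argument to $-u$. ∎

### B.2 Proof of Lemma 3.3

Write $x=u_p$ and $\ell=\sum_Pu_i=\sum_N|u_i|$. Let $S$ consist of $p$ and a side of $p$ on which $u\le x$. Then

$$x\ell\ge m(S)\ge\frac{1-\eta}2,\qquad |P|x^2\ge m(S)\ge\frac14.$$

The first inequality gives $\omega(N)=x\ell+\eta\ge(1+\eta)/2$.

Suppose that $q=q_0$, and put $y=|u_q|$ and $\beta=x+y$. Using a side of $q$ on which $|u|\le y$, we get $|N|y\beta\ge\omega(N)/2\ge1/4$. Also $|P|x\beta\ge1/4$. Hence

$$n\ge\frac1{4\beta}\Bigl(\frac1x+\frac1y\Bigr)\ge\frac1{\beta^2}.$$

Otherwise, orient the cycle so that $q_0=p+1$ and $q=p+2$. This chord is admissible because $n\ge4$. If $N=\{q_0\}$, then $\eta=\ell^2\ge m(P)\ge\eta$. Equality forces $|P|=1$, which leaves $n-2\ge2$ consecutive zeros and is impossible. So $|N|\ge2$ and $q\in N$.

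In this case one side of $p$ in $P$ is empty. Therefore $x^2\ge1/4$, and $(u_p-u_q)^2\ge1/4\ge1/n$. ∎

### B.3 Proof of Lemma 3.4

Let $\mu=\lambda_1+\Delta_{p,q}(\infty)$. For any minimizer $f$, the vector $Lf-\mu f$ lies in the span of $\mathbf 1$ and $b$, and it is orthogonal to $\mathbf 1$. Thus

$$(Lf)_i=\mu f_i\qquad(i\ne p,q).\tag{B.1}$$

Choose the sign of $f$ so that $f_p\ge0$.

Suppose that $f$ takes negative values on both arcs, and let $g,g'$ be the restrictions of $f^-$ to them. They vanish at $p$ and $q$, so their supports are nonadjacent. By Lemma A.1 and (B.1), each has Rayleigh quotient at most $\mu$. Choose $t>0$ with $g-tg'\perp\mathbf 1$. After normalization, $g-tg'$ is another minimizer, and it is nonnegative on one closed arc.

In either case, some minimizer $f$ is nonnegative on a closed arc $A$. By (B.1), $Lf\ge0$ in the interior of $A$. The minimum principle gives $f\ge f_p=f_q$ on $A$. ∎

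### B.4 Proof of Theorem 3.5

Let $f$ be the minimizer associated with $A$. Put $\theta=\Delta_{p,q}(\infty)$ and suppose that $\theta<\gamma/4$. Orient the cycle so that $A=\{p,p+1,\dots,q\}$, and let $B=\{q+1,\dots,p-1\}$ be its complement.

**Step 1: two sign tests.** We have $m(A\cap P)\ge1/4$, and $f\ge0$ on $A$. If $\langle f,u\rangle\le0$, then Lemma A.2 applied to $-f$ gives $\theta\ge\gamma/4$. Hence $\langle f,u\rangle>0$. Applying the lemma to $f$ on $A\cap N$, which contains $q$, gives

$$0<a:=m(A\cap N)\le\min\{\eta,\tfrac14\}.\tag{B.2}$$

**Step 2: subtracting the Fiedler vector.** Set

$$\tau=f_p/u_p\ge0,\qquad k=f-\tau u.$$

Then $k\perp\mathbf 1$, $k_p=0$, and $k^\top Mk=\theta$. By (B.1), $(Mk)_i=\theta f_i$ for $i\ne p,q$. Since $u_p\ne u_q$, the vector $f$ is not a multiple of $u$. Therefore $k\ne0$, and so $k^-\ne0$.

We claim that $k\ge0$ on $A$. This is immediate on $A\setminus P$. Let $j$ be the last vertex of $A\cap P$, and put

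$$W_i=c_i(u_if_{i+1}-u_{i+1}f_i).$$

Then $W_j\ge0$, because $f\ge0$ on $A$ and $u_{j+1}\le0$. For $p<i\le j$,

$$W_{i-1}-W_i=u_i(Lf)_i-f_i(Lu)_i=\theta u_if_i\ge0.$$

Thus $W_i\ge0$ for $p\le i\le j$. The ratio $f_i/u_i$ is therefore nondecreasing along $A\cap P$, starting from $\tau$. This proves the claim.

It follows that $k^-$ is supported on $B$, and

$$\sum_{i:\,k_i<0}k_i(Mk)_i=\theta\bigl(\|k^-\|^2-\tau\langle k^-,u\rangle\bigr).\tag{B.3}$$

**Step 3: the three pieces.** Let $z$ be the first vertex after $q$ with $k_z<0$, and put $B_1=\{z,\dots,p-1\}$. This set contains the support of $k^-$.

We claim that $B\cap P\subseteq B_1$. If not, $B_1$ lies in one side of $p$ in $P$, and all its neighbors lie in $P$. Lemma A.3, Lemma A.1 and (B.3) then give

$$\tfrac\gamma2\|k^-\|^2\le(k^-)^\top Mk^-\le\theta\|k^-\|^2,$$

which contradicts $\theta<\gamma/4$.

The three pieces of $k$ are $k^{(1)}=k^+\mathbf 1_{B_1}$, $k^{(2)}=k^+-k^{(1)}$, and $k^-$. The supports of the first two are separated by $z$ and $p$, so they are nonadjacent. For $j=1,2$, define

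$$\varphi_j=\frac{\mathbf 1^\top k^{(j)}}{\mathbf 1^\top k^-},\qquad g^{(j)}=k^{(j)}-\varphi_jk^-,\qquad X_j=\langle g^{(j)},u\rangle.$$

Then $\varphi_j\ge0$, $\varphi_1+\varphi_2=1$, $g^{(j)}\perp\mathbf 1$, and $f=\tau u+g^{(1)}+g^{(2)}$.

Apply Lemma A.1 with the multiplier equal to $1$ on the support of $k^{(j)}$, to $\varphi_j$ on the support of $k^-$, and to $0$ elsewhere. Summing over $j$ and using (B.3) gives

$$\sum_j(g^{(j)})^\top Mg^{(j)}\le\theta\Bigl[\|f\|^2-2\varphi_1\varphi_2\bigl(\|k^-\|^2-\tau\langle k^-,u\rangle\bigr)\Bigr].$$

Expand $\|f\|^2$, noting that $\langle g^{(1)},g^{(2)}\rangle=\varphi_1\varphi_2\|k^-\|^2$, and apply (2.1) on the left. The result is

$$\gamma D\le\theta E,\tag{B.4}$$

where

$$D=\sum_j\bigl(\|g^{(j)}\|^2-X_j^2\bigr),\qquad E=\tau^2+\sum_j\|g^{(j)}\|^2+2\tau(X_1'+X_2),$$

and $X_1'=\langle k^{(1)}-\varphi_1^2k^-,u\rangle$.

We have $D>0$, since $f$ is not a multiple of $u$. It remains to show that $E\le4D$, because (B.4) then gives $\theta\ge\gamma/4$.

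**Step 4: using the medians.** Put

$$\rho=\frac{1+\eta}2-a\in\bigl(0,\tfrac34\bigr),\qquad \chi=\frac{\rho}{3-4\rho}.$$

Each side of $p$ in $P$ has $m$-weight at most $(1-\eta)/2$, and $m(B\cap N)=\eta-a$. Hence

$$m(B)\le\rho,\qquad m(C)\le\rho,\qquad\text{where }C=\bigl((A\cap P)\setminus\{p\}\bigr)\cup(B\cap N).$$

The vector $g^{(1)}$ is supported on $B$, and $|k^{(1)}-\varphi_1^2k^-|\le|g^{(1)}|$ entrywise. Thus $|X_1|$ and $|X_1'|$ are at most $U:=\sqrt\rho\,\|g^{(1)}\|$, and

$$3\|g^{(1)}\|^2-4X_1^2-2\tau X_1'\ \ge\ U^2/\chi-2\tau U\ \ge\ -\chi\tau^2.\tag{B.5}$$

Next write $X_2=V-Y$, where

$$Y=\sum_{i\in A\cap N}g_i^{(2)}|u_i|,\qquad V=\sum_{i\notin A\cap N}g_i^{(2)}u_i.$$

On $A\cap N$ we have $g^{(2)}_i=k_i\ge\tau(u_p+|u_i|)$. The hypothesis of the theorem therefore gives

$$Y\ge\tau\,\omega(A\cap N)\ge\tau(1+\eta)/4.\tag{B.6}$$

The vector $g^{(2)}$ is nonnegative on $A$ and zero at $p$. By Step 3, it is nonpositive on $B\cap P$. So the positive terms of $V$ come from $C$, and the negative terms come from $B$. Whatever the sign of $V$, Cauchy–Schwarz gives $\|g^{(2)}\|^2\ge Y^2/a+V^2/\rho$. Consequently,

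$$\begin{aligned}3\|g^{(2)}\|^2-4X_2^2-2\tau X_2&\ge V^2/\chi+2V(4Y-\tau)+(3/a-4)Y^2+2\tau Y\\&\ge-\chi(4Y-\tau)^2+(3/a-4)Y^2+2\tau Y.\end{aligned}\tag{B.7}$$

Add (B.5) and (B.7), subtract $\tau^2$, and multiply by $3-4\rho>0$. This yields

$$(3-4\rho)(4D-E)\ge\frac{3(1-2\eta)}aY^2+6\tau Y-(2-\eta+2a)\tau^2.$$

By (B.6), $\eta\le1/2$ and $a\le1/4$, the right side is at least $\tau^2\Psi$, where

$$\Psi=\frac34(1-3\eta^2-2\eta^3)+\frac{5\eta-1}2-2a.$$

If $\eta\le1/4$, then $a\le\eta$ gives $\Psi\ge\frac{75}{128}-\frac12>0$. If $1/4\le\eta\le1/2$, replace $a$ by $1/4$. The resulting lower bound is concave in $\eta$, with endpoint values $27/128$ and $1/4$. In both cases $\Psi>0$, so $E\le4D$. This contradicts $\theta<\gamma/4$. ∎

### B.5 Proof of Theorem 3.6

**The short-circuit bound.** Take $f$ and $A$ from Lemma 3.4, and put $\theta=\Delta_{p,q}(\infty)$. If $A$ contains $q_0$, then it also contains one full side of $q_0$ in $N$, possibly an empty one. Lemma 3.3 gives

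$$\omega(A\cap N)\ge\omega(N)/2\ge(1+\eta)/4,$$

and Theorem 3.5 applies.

The only other possibility, up to orientation, is that $q_0=p+1$, $q=p+2$, and $A$ contains every vertex except $q_0$. If $\langle f,u\rangle\le0$, Lemma A.2 applied to $-f$ on $P$ gives $\theta\ge\gamma/2$. So assume that $\langle f,u\rangle>0$. Put

$$N'=N\setminus\{q_0\},\qquad r=|N'|\ge1,\qquad \ell'=\sum_{i\in N'}|u_i|,\qquad x=u_p.$$

The vector $\nu=e_p-\mathbf 1_{N'}/r$ satisfies $\langle f,\nu\rangle\le0$. By Lemma A.2,

$$\frac\theta\gamma\ge\frac{(x+\ell'/r)^2}{1+1/r}\ge\frac{(r-1)x^2+(x^2+2x\ell')}{r+1}.$$

We saw in B.2 that $x^2\ge1/4$ in this case. It therefore suffices to show that $x^2+2x\ell'\ge1/2$.

This is clear if $x^2\ge1/2$. Otherwise let $d=\sqrt{1/2-x^2}\le x$. Since $m(P)\ge1/2$, we have $\sum_Pu_i\ge x+d$. Since $\eta\le1/2$, we have

$$|u_{q_0}|\le\sqrt{x^2+d^2}\le x+\frac{d^2}{2x}.$$

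Now $\ell'=\sum_Pu_i-|u_{q_0}|$, so $2x\ell'\ge2xd-d^2\ge d^2$, as required.

**Finite conductance.** Let $g\perp\mathbf 1$ be a unit vector and put $\beta=u_p-u_q$. Write $g=h+tu$ with $t=(g_p-g_q)/\beta$. Then $h\perp\mathbf 1$ and $h_p=h_q$. Using $\beta^2\ge1/n$ and then Cauchy–Schwarz,

$$g^\top Mg+w(g_p-g_q)^2\ge\frac\gamma4\|h\|^2+\frac wn t^2\ge\frac{(\|h\|+|t|)^2}{4/\gamma+n/w}.$$

Since $\|h\|+|t|\ge1$, minimizing over $g$ completes the proof. ∎

### B.6 Proof of Corollary 3.7

Comparison with the uniform cycle of conductance $c_{\max}$ gives $\gamma\le\lambda_2\le4c_{\max}\sin^2(\pi/n)$. Substitute this into Theorem 3.6. For $n\ge4$ we have $n\sin^2(\pi/n)\le\min\{2,\pi^2/n\}$, which gives both claims. ∎

### B.7 Proof of Proposition 4.1

Divide the cycle into three consecutive stiff blocks of sizes $n_1,n_2,n_3$. Give the edge from the last block to the first conductance $1/K$. Prescribe a unit vector $\bar u\perp\mathbf 1$ with block values $t_1>t_2>t_3$, and give the other two connecting edges the conductances

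$$\frac{n_1t_1}{t_1-t_2}\qquad\text{and}\qquad\frac{n_3|t_3|}{t_2-t_3}.$$

Then $\bar L\bar u=\bar u$. The reduced graph is a path, so its spectrum is simple and the eigenvector with one sign change belongs to $\bar\lambda_1$.

Since $\dim\mathcal V=3$, the denominator in (A.1) equals $1/n_i+1/n_j$ for a chord between distinct blocks $i$ and $j$. A chord inside one block has $\beta=0$.

For part 1, take sizes $(1,n-2,1)$ and values $(1,0,-1)/\sqrt2$. The two singleton blocks are adjacent. Every admissible chord thus has limiting ratio at most

$$\frac{1/2}{1+1/(n-2)}=\frac{n-2}{2(n-1)}.$$

For part 2, take sizes $(1,2r,r)$ and fix $t_1\in(1/2,1)$ with $t_1^2<1/4+\varepsilon$. For large $r$, the zero-sum and unit-norm conditions have a solution with $t_1>t_2>0>t_3$. As $r\to\infty$, the $m$-weights of the blocks tend to

$$t_1^2,\qquad \tfrac13(1-t_1^2),\qquad \tfrac23(1-t_1^2).$$

The first exceeds the second, and the third is below $1/2$. For large $r$ and then large $K$, every median chord therefore joins the singleton to the third block. Its bound in (A.1) is $(t_1-t_3)^2/(1+1/r)$, which tends to $t_1^2$. ∎

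### B.8 Proof of Proposition 4.2

Take four consecutive stiff blocks of sizes $2,r,r,2$, starting at vertex $0$. Join them by conductances $8,r/2,8$, and give the closing edge $\{n-1,0\}$ conductance $1/K$.

The symmetric modes of $\bar L$ have eigenvalues $0$ and $4+8/r$. The antisymmetric eigenvalues solve

$$(4-\lambda)(1+8/r-\lambda)=32/r.$$

The smaller root lies in $(1-3/r,1)$, and the larger exceeds $4+8/r$. Hence $\bar\lambda_1>1-3/r$ and $\bar\lambda_2-\bar\lambda_1>3$.

The values of $\bar u$ on the end blocks are $4/(4-\bar\lambda_1)>1$ times those on the neighboring middle blocks. So for large $K$ the Fiedler endpoint chord joins the end blocks.

The closing edge carries a share of the total resistance that tends to one. For large $K$, every RBAPS candidate thus has an endpoint in $\{n-1,0,1\}$, and the tolerance window adds nothing.

Now consider any chord with an endpoint in an end block. Start from the block values $(1,1,-1,-1)$, and flip the sign on that end block if this is needed to make the endpoint values agree. The limiting energy is at most $2r+32$. After subtracting the mean, the squared norm is at least $2r$. The limiting gain is therefore below

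$$(1+16/r)-(1-3/r)=19/r.$$

Since the limiting gap exceeds $3$, the ratio is below $7/r$ for large $K$. ∎

### B.9 Proof of Proposition 4.3

Form a cycle from a hub vertex and two stiff blocks of size $r^2$. Join the hub to each block with conductance $r^2/2$, and join the blocks with conductance $r^2/4$. Attach $r$ leaves to the hub with unit conductances.

The reduced operator has eigenvalue $1$ on the zero-sum vectors supported on the leaves. It also has eigenvalue $1$ on the vector with opposite values on the two blocks and zero elsewhere.

The two remaining nonconstant modes have eigenvalue $1-d$. They take the value $1$ on the leaves, $d$ at the hub, and $-(r+d)/(2r^2)$ on the blocks, where

$$2d^2+(2r^2+2r-1)d-r=0.$$

One root is negative, and the other lies in $(0,1/(2r))$. The positive root gives $\bar\lambda_1=1-d$, and $\bar\lambda_2=1$. Moreover, $|\bar u|\le r^{-1/2}$ on the leaves and $|\bar u|\le r^{-3/2}$ on the cycle.

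There are three kinds of pair.

- A pair containing a leaf has $\beta^2\le4/r$ and $\|\Pi b\|^2\ge1-1/r\ge1/2$.
- A pair within one stiff block has $\beta=0$.
- Every other pair has $\beta^2\le4/r^3$ and $\|\Pi b\|^2\ge1/(2r^2)$.

In each case the right side of (A.1) is strictly below $8/r$. Take $K$ large. ∎

### B.10 Proof of Theorem 5.1

**Testing one chord.** Fix $\mu\in(\lambda_1,\lambda_2)$ and let $G=(L-\mu I)^{-1}$. The determinant of $L-\mu I$ is positive. By interlacing, the determinant of $L+wbb^\top-\mu I$ has the sign of $\mu-\lambda_1(L+wbb^\top)$. The matrix determinant lemma gives

$$\Delta_{p,q}(w)\ge\mu-\lambda_1\iff G_{pp}+G_{qq}-2G_{pq}\le-1/w.\tag{B.8}$$

**The resolvent.** Extend the conductances periodically to $\mathbb Z$. Let $\phi,\psi$ solve the recurrence $Ly=\mu y$ on $\mathbb Z$, normalized by $c_i(\phi_i\psi_{i+1}-\psi_i\phi_{i+1})=1$. Let $T$ be the trace of the transfer matrix over one period. That matrix has determinant one and there is no nonzero periodic solution, so $T\ne2$.

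The standard periodic Green function formula is

$$(T-2)G_{pq}=(\phi_p-\phi_{p+n})\psi_q-(\psi_p-\psi_{p+n})\phi_q\qquad(p\le q\le p+n).$$

Indeed, the right side solves the recurrence in $q$ and takes equal values at $q=p$ and $q=p+n$. Applying $L-\mu I$ to its periodic extension gives $(T-2)e_p$. All the required values of $\phi$, $\psi$ and $G_{pp}$ are computed in $O(n)$ operations.

**Testing all chords.** For fixed $q$ and $p<q$, the expression in (B.8) is an affine function of the point

$$z_p=(G_{pp},\ \phi_p-\phi_{p+n},\ \psi_p-\psi_{p+n})\in\mathbb R^3.$$

A set of $s$ points in $\mathbb R^3$ can be preprocessed in $O(s\log s)$ time so that any linear function is minimized over it in $O(\log s)$ time [5, 13]. Do this for every dyadic interval of indices.

Scan the chords with $p=0$ directly. For each $q$, the remaining admissible indices $1\le p\le q-2$ form $O(\log n)$ dyadic intervals. In $O(n\log^2n)$ operations, we therefore find a chord satisfying (B.8) or certify that none exists.

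**Bisection.** By Theorem 3.6, the test succeeds at the target gain $t_0=(4/\gamma+n/w)^{-1}$. Bisect $[t_0,\gamma]$ until the interval has length at most $\varepsilon t_0$, and return the chord from the last successful test. Its gain is at least $\Delta^\star(w)-\varepsilon t_0\ge(1-\varepsilon)\Delta^\star(w)$.

The number of tests is $O(\log(\gamma/(\varepsilon t_0)))$, which gives the stated cost. The bound $4+n\gamma/w\le12$ for $w\ge c_{\max}$ follows as in B.6. ∎
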